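# A Subquadratic Block Greedy Method for Sparse Inverse Covariance Selection with Nondegenerate Edges, under Restricted Eigenvalues or Walk-Summability

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph of a sparse, well-conditioned Gaussian Markov random field on $p$ variables can be identified from $O(\log p)$ samples. The data then consist of $O(p\log p)$ numbers, yet the standard estimators inspect all $p^2$ pairs of variables. We give a randomized block greedy method that avoids this. Suppose that every edge has absolute partial correlation at least $\kappa$. Under the restricted eigenvalue condition of Kambadur and Lozano, with ratio $\rho$, the method recovers the graph from $O(\rho^3\kappa^{-2}\log p)$ samples, which is optimal in $\kappa$ and $p$. For fixed $\rho$ and $\kappa$, it uses $\tilde O(p^{2-c/\log(2\rho/\kappa)})$ arithmetic operations and $\tilde O(p)$ memory, where $c>0$ is universal. A second version covers both these models and all walk-summable models, however ill-conditioned. It needs $\log p$ samples times a larger polynomial in the model parameters, and for fixed parameters it uses $O(p^{1.582})$ operations. This matches the best exponent we know of for finding a single weak edge among otherwise independent variables.

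## 1 Introduction

The edges of a Gaussian Markov random field (GMRF) are the nonzero off-diagonal entries of its inverse covariance matrix. In genomics and climate science one wants to find them when the dimension $p$ is far larger than the sample size $m$. The list of possible edges is then much larger than both the data and the answer, and scanning it dominates the cost.

Much is known about how many samples are needed. Let $d$ be the maximum degree and $\kappa$ the smallest absolute partial correlation of an edge. Every method needs $\Omega(\kappa^{-2}\log p)$ samples [22], and exhaustive search succeeds with $O(d\kappa^{-2}\log p)$ [16]. Under eigenvalue bounds, regression with nonconvex penalties reaches the optimal order of signal strength [14]. Kelner et al. [13] learn walk-summable models in polynomial time from $O(d\kappa^{-4}\log p)$ samples, with no eigenvalue bounds.

Forward-backward greedy selection [23] was applied to GMRFs by Johnson et al. [10]. Kambadur and Lozano [11] introduced a parallel block version, GINCO. Their Theorem 1 asserts exact recovery under a restricted eigenvalue condition, when $m\gtrsim d\log p$ and the nonzero entries are at least of order $\sqrt{d\log p/m}$. Each forward phase of GINCO evaluates $\Theta(p^2)$ candidates. All the other methods above also take $\Omega(p^2)$ time.

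Subquadratic algorithms exist for related tasks. Valiant [20] finds one correlated pair among independent variables, which is called the *light bulb problem*. Karppa et al. [12] lowered his exponent to $2\omega/3+\varepsilon$, where $\omega<2.372$ is the exponent of matrix multiplication [21]. Trees and graphs of small treewidth can be recovered from few covariance queries [15]. Peixoto [18] reconstructs networks with a subquadratic search heuristic.

Correlation search does not by itself recover a GMRF, for two reasons. The endpoints of an edge can be uncorrelated. Also, almost all non-edges can be strongly correlated, so that merely listing the correlated pairs takes quadratic time. Our approach rests on the fact that a greedy step needs only *one approximately best* candidate for each node. The contributions are as follows.

- *Subquadratic time at the optimal sample size.* Under the eigenvalue assumption of [11], with fixed $\rho$ and $\kappa$, we recover the graph in time $p^{2-\Omega(1)}$ and nearly linear memory. The signal condition loses its factor $\sqrt d$, and the assumption no longer depends on a block size (Theorem 1).
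- *The light bulb exponent for the whole graph.* For fixed model parameters, $O(\log p)$ samples and $p^{2\omega/3+\varepsilon}$ operations suffice under a local variance condition. The condition holds for the models of [11] and for all walk-summable models (Theorem 2).
- *Batched candidate selection.* We find an approximately best partner for every node at this exponent, with no bound on the number of correlated pairs (Proposition 1).

To our knowledge these are the first subquadratic exact recovery guarantees for either class of models on general bounded-degree graphs. They concern new nodewise algorithms, not the log-determinant iteration of GINCO.

## 2 Method

We observe $m$ independent samples of $X\sim N(0,\Sigma^*)$ in $\mathbb R^p$, $p\ge2$. Let $W^*=(\Sigma^*)^{-1}$, and let $N_i$ be the set of neighbors of $i$. Put $d=\max(1,\max_i|N_i|)$. Let $\kappa\in(0,1]$ satisfy
$$|W^*_{ij}|\ge\kappa\sqrt{W^*_{ii}W^*_{jj}}\quad\text{for every edge }(i,j).$$
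Fix a failure probability $\delta\in(0,1)$ and put $\Lambda=\log(8p/\delta)$.

Let $x_j\in\mathbb R^m$ hold the observations of $X_j$ divided by $\sqrt m$, and let $u_j=x_j/\|x_j\|$. The sample covariance matrix has entries $S_{jk}=\langle x_j,x_k\rangle$. We never form it in full. Let $P_A$ be the projection onto the span of $\{x_j:j\in A\}$. For a node $i$ and a set $A\not\ni i$, the least squares coefficients $\gamma$, residual $r_i$ and loss $Q_i$ are given by
$$P_Ax_i=\sum_{j\in A}\gamma_jx_j,\qquad r_i=x_i-P_Ax_i,\qquad Q_i(A)=\|r_i\|^2 .$$

Running times count unit-cost real operations, including square roots, logarithms, rounding and random draws. The notation $\tilde O$ hides powers of $\log(mp/\delta)$, and constants that depend on $\varepsilon$ where it appears.

**Algorithm 1: Batched forward-backward selection**

*Input:* the data, $\delta$, an eigenvalue ratio $\rho\ge1$, and a slack $\alpha\ge1$. Put $\epsilon_f=2000\rho\Lambda/m$.

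Initially every node $i$ is active, with $A_i=\emptyset$ and $\tau_i=Q_i(\emptyset)$. Repeat the following round while some node is active.

1. *Backward phase.* For each active $i$, while some $j\in A_i$ has $\gamma_j^2S_{jj}\le\tau_i$, remove one such $j$ and refit.
2. *Candidate selection.* One batched search gives each active $i$ either an index $j\ne i$ with $\langle r_i,u_j\rangle^2\ge\frac32\tau_i$, or nothing. It may give nothing only if $\langle r_i,u_j\rangle^2<2\alpha\tau_i$ for all $j\neq i$.
3. *Forward phase.* Each node that received an index adds it to $A_i$ and refits. Every other active node becomes inactive if $\tau_i\le\epsilon_fQ_i(A_i)$, and otherwise halves $\tau_i$.

*Output:* the sets $A_i$.

Each round adds a block of up to $p$ entries. The algorithm needs neither $d$ nor $\kappa$.

### 2.1 Candidate Selection

Let $0<\theta'\le\theta\le1$. The problem $\mathrm{Search}(\theta,\theta')$ has as input at most $n$ unit *queries* and at most $n$ unit *candidates*, in dimension $O(m)$. Whenever a query $r$ has a candidate $v$ with $|\langle r,v\rangle|\ge\theta$, we must return some candidate for $r$. Every returned candidate $v'$ must satisfy $|\langle r,v'\rangle|\ge\theta'$.

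**Proposition 1.** *For every input with $n\le p$, the following algorithms succeed within the stated bounds with probability at least $1-\delta$.*

*(a) Let $\theta'\le1/2$, $a=\theta/\theta'>1$ and $\zeta=\log a/\log(2/\theta')$. There is an algorithm for $\mathrm{Search}(\theta,\theta')$ with time $\tilde O(ma^4n^{2-\zeta/13})$ and memory $\tilde O(mn)$.*

*(b) For every $\varepsilon>0$ there is a constant $C(\varepsilon)\geq 1$ such that, for $\theta\le1/2$, there is an algorithm for $\mathrm{Search}(\theta,\theta^{C(\varepsilon)})$ with time $\tilde O(m\theta^{-C(\varepsilon)}n^{2\omega/3+\varepsilon})$.*

Exponents of the form in (a) are known for approximate maximum inner product of nonnegative vectors [4]. Part (b) attains the exponent of [12] without its dependence on the number of outlying pairs.

A node must not be matched with itself. For each bit position and each value of that bit, we therefore search the queries whose index has that value against the candidates whose index does not. These $2\lceil\log_2p\rceil$ calls cover exactly the pairs $j\ne i$. Both of our algorithms use this device.

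To implement step 2, rescale $r_i$ to $r_i\sqrt{\Lambda/(m\tau_i)}$. We will show that this vector has norm at most one with high probability, and we abort if it does not. Append a coordinate to make it a unit vector, append a zero to each $u_j$, and apply part (a) with
$$\theta^2=2\alpha\Lambda/m,\qquad\theta'^2=3\Lambda/(2m).\tag{1}$$

### 2.2 Updating the Loss

While $\tau_i$ is fixed, consider the penalized loss
$$\Phi(A)=Q_i(A)+\tau_i|A|.$$
The residual is orthogonal to the selected variables, so a removal raises $Q_i$ by at most $\gamma_j^2S_{jj}\le\tau_i$. An addition lowers $Q_i$ by at least $\langle r_i,u_j\rangle^2$. Hence removals do not increase $\Phi$, and each addition decreases it by at least $\tau_i/2$.

### 2.3 Ill-Conditioned Models

In a Gaussian free field, the variance of a variable can be arbitrarily large relative to its conditional variance. Kelner et al. [13] deal with this by first regressing on one nearby variable. A separate choice for each node would give each node its own candidate vectors, which prevents batching. We instead use the hash functions of [7] to form buckets whose members share one such *anchor*.

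The parameter $\nu\geq 1$ is defined in Section 2.4. For $\varepsilon\in(0,1)$, put
$$V=(720d\nu/\varepsilon)^2,\quad\theta=\frac{\kappa}{4dV},\quad\theta'=\theta^{C(\varepsilon/2)},\quad k=\lceil\theta'^{-2}\log(2V)\rceil+1,\quad \Gamma=\frac{16p^2}{\delta}.$$

**Algorithm 2: Anchored selection**

1. *Scales.* Draw a standard Gaussian $w\in\mathbb R^m$ and sort the $2p$ numbers $\langle w,\pm u_j\rangle$. Let $t_j$ be the distance from $\langle w,u_j\rangle$ to the nearest other number. Variable $j$ takes part at each scale $R\in2^{\mathbb Z}$ with $t_j/\Gamma\le R\le12\nu\Gamma t_j$.
2. *Buckets.* At each scale with participants, put $L=30dR/\varepsilon$ and repeat the following $\lceil2(2p)^{\varepsilon/2}\Lambda\rceil$ times. Partition the participating points $\pm u_j$ by the values of $\lceil4\log_2(2p)\rceil$ independent hashes $u\mapsto\lfloor\langle w',u\rangle/L+o\rfloor$. Here $w'$ is standard Gaussian and $o$ is uniform on $[0,1]$.
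3. *Forward phase.* For each bucket whose set $B$ of variables has $|B|\ge2$, choose two distinct anchors in $B$. For each anchor $c$, do the following.
   - The candidates are the normalized vectors $v_j\propto x_j-P_{\{c\}}x_j$, for $j\in B\setminus\{c\}$.
   - Each $i\in B\setminus\{c\}$ starts with $A=\{c\}$.
   - For at most $k$ rounds, run $\mathrm{Search}(\theta,\theta')$ on the queries $r_i/\|r_i\|$, using Proposition 1(b). A node adds the index it receives, and stops if it receives none.
4. *Backward phase.* For each $i$, let $A$ minimize $Q_i$ among $\emptyset$ and the final sets of all its runs. Output $\{j\in A:Q_i(A\setminus\{j\})>(1+\kappa^2/2)Q_i(A)\}$.

### 2.4 Theoretical Analysis

**Assumptions.** Each theorem uses one of the following conditions.

- $\mathrm{RE}(\rho,s)$: $\ \Sigma^*_{UU}\succeq\rho^{-1}\operatorname{diag}(\Sigma^*_{UU})$ for all $U$ with $|U|\le s$.
- $\mathrm{LV}(\nu)$: $\ \operatorname{Var}(X_i\mid X_j)\le\nu/W^*_{ii}$ for all $i$ and all $j\in N_i$.

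Both are invariant under rescaling the variables. Section 4 relates them to earlier assumptions.

**Theorem 1.** *Let $\alpha,\rho\ge1$, and assume $\mathrm{RE}(\rho,s)$ with $s=\lfloor(1+8\alpha\rho^2)d\rfloor$. Suppose that*
$$m\ge2\cdot10^5\,\alpha\rho^3\kappa^{-2}\Lambda .$$
*Then, with probability at least $1-\delta$, Algorithm 1 has no false inclusions and no false exclusions, and stops after $O(s\log m)$ rounds. It uses $\tilde O(mp)$ memory and time*
$$\tilde O\big(ms^3p^{2-c_*}\big),\qquad c_*=\frac{\log(4\alpha/3)}{13\log(3m/\Lambda)}.$$

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Assume $\mathrm{LV}(\nu)$, let $d,\nu,\kappa$ be given, and suppose that*
$$m\ge(2d\nu/\kappa)^{C_\varepsilon}\Lambda .$$
*Then, with probability at least $1-\delta$, Algorithm 2 has no false inclusions and no false exclusions, and runs in time $\tilde O(m^4p^{2\omega/3+\varepsilon})$.*

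The proofs are in the supplementary material below.

## 3 Parallelization

The savings come from serving all nodes with one computation, which we now describe. Amplifying correlations and aggregating them in groups is due to Valiant [20]. The product structure of the features follows [12], the sign features come from [2], and isolation with bitwise decoding is a sketching technique [3, 17]. We add two thinning steps, which make these tools work however many pairs are correlated.

### 3.1 Batched Candidate Selection

Let $\theta'\le 1/2$, and let $a$ and $\zeta$ be as in Proposition 1(a). Call a pair *strong* if its absolute inner product is at least $\theta$, and *acceptable* if it is at least $\theta'$. A query is *live* until it has been given a candidate.

Put $\psi(t)=\frac2\pi\arcsin t$ and $b=\lceil\log_2(2n)\rceil$. Given a budget $H\in[1,n]$, let $q\ge0$ be the largest integer with $\psi(\theta')^{-2q}\le H$. Put
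$$h=\lfloor\psi(\theta')^{-2q}\rfloor,\qquad g=\lfloor a^{2q}/(400b)\rfloor .$$
If $g=0$, evaluate all pairs. Otherwise add empty slots so that both lists have the same length, a multiple of $g$. This at most doubles $n$, and we call the new length $n$ too. Then perform three steps.

**Step 1: thin the queries.** Sample $\Theta(g^2\log(n/\delta))$ candidate slots uniformly. Give a candidate to every query that has an acceptable partner in the sample.

**Step 2: thin the candidates.** For each candidate in turn, sample $\Theta(g\log(n/\delta))$ query slots uniformly. If at least a $1/(200g)$ fraction of them hold live acceptable partners, scan all queries and give this candidate to all its live acceptable partners.

**Step 3: sketch.** Freeze the set of live queries, and repeat the following $\Theta(\log(n/\delta))$ times.

Partition the query slots, and independently the candidate slots, uniformly at random into groups of size $g$. Draw independent random signs $e_i,e'_j$. Draw $2h$ independent features $\phi_1,\dots,\phi_h,\phi'_1,\dots,\phi'_h$. Each has the form $v\mapsto\prod_{t=1}^q\operatorname{sign}\langle w_t,v\rangle$, with independent standard Gaussian vectors $w_t$. For a query $r_i$ and a candidate $v_j$, let
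$$Y_{ij}=\frac1h\sum_{l=1}^h\phi_l(r_i)\phi_l(v_j),$$
and define $Y'_{ij}$ likewise from the $\phi'_l$. For a query group $I$ and a candidate group $J$, consider
$$Z_{IJ}=\sum_{\text{live }i\in I}\ \sum_{j\in J}e_ie'_j\,Y_{ij}Y'_{ij},\tag{2}$$
where empty slots contribute zero.

For each of the $b$ bits of $i$, split (2) into two sums according to the value of that bit. Guess the value whose sum is larger in magnitude. Do the same for the bits of $j$. This produces one guessed pair for each $(I,J)$. Check that pair directly, and report it if it is acceptable.

The sums are computed without forming the $Y_{ij}$. For each query group, form the $h\times h$ array $\sum_ie_i\phi_l(r_i)\phi'_{l'}(r_i)$, and do the same for each candidate group. Each array is a product of an $h\times g$ and a $g\times h$ matrix. Then $h^2Z_{IJ}$ is the inner product of two arrays, so all the $Z_{IJ}$ come from one $(n/g)\times h^2\times(n/g)$ matrix product. The $4b$ restricted sums are computed in the same way.

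### 3.2 Partitioning the Search

For Proposition 1(a), we cut both lists into pieces of size $\lceil\sqrt n\rceil$ and treat each pair of pieces separately. These $O(n)$ tiles are independent tasks. One processor can reuse its workspace between tiles, and several processors can divide the tiles among themselves. The refitting in both algorithms is independent across nodes.

## 4 Results

We now specialize the theorems. Surplus samples can be discarded, so we take $m$ to be the smallest value allowed.

### 4.1 Restricted Eigenvalue Models

The assumption of [11] is $C_{\min}\|\Delta\|_F\le\langle\!\langle\Sigma^*,\Delta\rangle\!\rangle\le\rho C_{\min}\|\Delta\|_F$ for symmetric $\Delta$ with at most $\eta d$ nonzeros per row. Here $\eta\ge2+8\rho^2$ for every block size. As printed, this cannot hold for both $\Delta$ and $-\Delta$. We use only the instances $\Delta=vv^T$, which say that the $\eta d$-sparse eigenvalues of $\Sigma^*$ lie in $[C_{\min},\rho C_{\min}]$.

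These instances imply $\mathrm{RE}(\rho,\lfloor\eta d\rfloor)$, so Theorem 1 applies with $\alpha=1$. They also give $W^*_{jj}\le1/C_{\min}$. We may therefore take $\kappa=C_{\min}w_{\min}$, where $w_{\min}$ is the smallest magnitude of an edge entry.

For fixed $\rho$ and $C_{\min}$, we thus need $m\gtrsim w_{\min}^{-2}\log p$, while the signal condition of [11] needs $m\gtrsim d\,w_{\min}^{-2}\log p$. The exponent satisfies $c_*\ge c/\log(2\rho/\kappa)$ for a universal $c>0$. If RE holds at the larger order required by $\alpha=(2\rho/\kappa)^\varepsilon$, with $\varepsilon\le1$, then $c_*\ge c\varepsilon$ independently of $\rho$ and $\kappa$.

The dependence of the sample size on $\kappa$ and $p$ is optimal for $\rho\ge2$ and $\kappa\le1/2$, by the argument of [22]. The $\binom p2$ models $W^*=I-\kappa(E_{jk}+E_{kj})$, with $E_{jk}$ the matrix units, satisfy $\mathrm{RE}(2,p)$. Each has Kullback-Leibler divergence at most $\kappa^2$ from $N(0,I)$. By Fano's inequality, every estimator errs on one of them with probability at least $1-(m\kappa^2+\log2)/\log\binom p2$.

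Finally, $\mathrm{RE}(\rho,d+1)$ gives $\Sigma^*_{ii}W^*_{ii}\le\rho$, and hence $\mathrm{LV}(\rho)$. So Theorem 2 also applies under the assumption of [11].

### 4.2 Walk-Summable Models

A model is walk-summable if $W^*$ stays positive definite when each off-diagonal entry is replaced by $-|W^*_{ij}|$. This includes all attractive models and Gaussian free fields. Such a matrix becomes diagonally dominant after a positive diagonal rescaling [19; see also 13].

These models satisfy $\mathrm{LV}(\kappa^{-2})$, by a variance bound from [13] that we recall. In the diagonally dominant scaling, $W^*\succeq|W^*_{ij}|vv^T$, where $v_i=1$, $v_j=\operatorname{sign}W^*_{ij}$ and $v$ is zero elsewhere. Hence $\operatorname{Var}(v^TX)\le1/|W^*_{ij}|$. Since $|W^*_{ij}|\le W^*_{jj}$,
$$W^*_{ii}\operatorname{Var}(X_i\mid X_j)\le\frac{W^*_{ii}}{|W^*_{ij}|}\le\frac{W^*_{ii}W^*_{jj}}{(W^*_{ij})^2}\le\kappa^{-2}.$$

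| Method | Assumption | Samples (fixed $\rho$) | Time (fixed parameters) |
|---|---|---|---|
| GINCO [11] | restricted eigenvalues | $d\kappa^{-2}\log p$ | $\Omega(p^2)$ |
| Kelner et al. [13] | walk-summable | $d\kappa^{-4}\log p$ | $\Omega(p^2)$ |
| Karppa et al. [12] | one edge | $(2/\kappa)^{O_\varepsilon(1)}\log p$ | $\tilde O(p^{2\omega/3+\varepsilon})$ |
| Theorem 1 | restricted eigenvalues | $\kappa^{-2}\log p$ | $\tilde O(p^{2-c/\log(2\rho/\kappa)})$ |
| Theorem 2 | restricted eigenvalues or walk-summable | $(2d/\kappa)^{O_\varepsilon(1)}\log p$ | $\tilde O(p^{2\omega/3+\varepsilon})$ |

Table 1: Guarantees for exact recovery. Lowering the exponent $2\omega/3$ in Theorem 2 would also lower it for the Gaussian light bulb problem, which is the case of one edge.

## 5 Conclusion and Future Work

For edges of fixed strength, greedy recovery of a GMRF does not require scanning all pairs. Under restricted eigenvalues, it can be done in subquadratic time and nearly linear memory at the optimal sample size. With more samples, still logarithmic in $p$, it reaches the exponent $2\omega/3+\varepsilon$, including for ill-conditioned walk-summable models.

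These results are asymptotic. They rely on fast matrix multiplication and have large constants, and we report no experiments. At the optimal sample size the saving in the exponent shrinks as $\kappa\to0$, and Theorem 2 needs a much higher power of $1/\kappa$ than [13]. It remains open whether one algorithm can achieve the best of both theorems. Average-case methods for a single pair [1] may be a starting point.

## Supplementary Material

### A Proof of Proposition 1

The function $\psi$ is odd and increasing, and it is convex on $[0,1]$. Hence $t/2\le\psi(t)\le t$ on $[0,1]$, and $a\psi(\theta')\le\psi(\theta)\le1$. It follows that $g\le h\le H$ and $q=O(\log n)$. Also $a\ge\psi(\theta')^{-\zeta}$, so the maximality of $q$ gives $a^{2q+2}\ge H^\zeta$. Therefore
$$\bar g:=\max(g,1)\ge\frac{H^\zeta}{800ba^2}.\tag{3}$$

**Lemma 1.** *With probability at least $1-\delta$, Step 2 makes at most $400g$ scans, and Steps 1–3 give a candidate to every query that has a strong partner.*

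*Proof.* Take the constants in the sample sizes large enough. By a union bound, with probability at least $1-\delta/3$, every query that survives Step 1 has at most $n/(100g^2)$ acceptable partners.

In Step 2, apply Chernoff bounds conditionally on the earlier choices. With probability at least $1-\delta/3$, every scanned candidate has at least $n/(400g)$ live acceptable partners, and every unscanned one has at most $n/(100g)$. So there are at most $400g$ scans. Afterwards every candidate has at most $n/(100g)$ live acceptable partners.

Fix a strong pair $(i,j)$ with $i$ still live. Consider one repetition of Step 3, and let $I\ni i$ and $J\ni j$ be the groups. Any other slot shares a given slot's group with probability at most $g/n$. We count the other live acceptable pairs in $I\times J$ according to whether they share $i$, share $j$, or share neither. Their expected number is at most
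$$\frac{n}{100g^2}\cdot\frac gn+\frac n{100g}\cdot\frac gn+\frac{n^2}{100g^2}\cdot\frac{g^2}{n^2}\le0.03 .$$
Condition on partitions for which there is no such pair.

For unit vectors, $\mathbb E[\operatorname{sign}\langle w,r\rangle\operatorname{sign}\langle w,v\rangle]=\psi(\langle r,v\rangle)$. Thus each $Y$ has mean $\psi(\langle r,v\rangle)^q$ and variance at most $1/h$.

*Signal.* The absolute mean $\mu$ of $Y_{ij}$ satisfies $h\mu^2\ge ha^{2q}\psi(\theta')^{2q}\ge a^{2q}/2$. By Chebyshev's inequality, $|Y_{ij}|$ and $|Y'_{ij}|$ are both at least $\mu/2$, except with probability $16a^{-2q}\le0.04$. In that case $|Y_{ij}Y'_{ij}|\ge a^{2q}/(8h)$.

*Noise.* Every other pair in (2) is not acceptable, so it has $\mathbb EY^2\le\psi(\theta')^{2q}+1/h\le2/h$. The random signs make distinct terms orthogonal. Hence each of the $4b$ restricted sums, with the term $(i,j)$ omitted, has second moment at most $4g^2/h^2$. All of them are smaller than $a^{2q}/(16h)$ in magnitude, except with probability
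$$4b\cdot\frac{4g^2}{h^2}\cdot\frac{256h^2}{a^{4q}}\le0.03 .$$

When the signal and noise bounds both hold, every bit is guessed correctly. So each repetition finds $(i,j)$ with probability at least $0.9$. Repetition and a union bound over the queries finish the proof. ∎

Let $\mathrm{MM}(x,y,z)$ be the cost of multiplying an $x\times y$ matrix by a $y\times z$ matrix. Steps 2 and 3 cost
$$\tilde O\Big(mnh+\frac{mn^2}{g^2}+\frac ng\,\mathrm{MM}(h,g,h)+\mathrm{MM}\big(\tfrac ng,h^2,\tfrac ng\big)\Big).\tag{4}$$
If $g=0$, the whole cost is $O(mn^2)=O(mn^2/\bar g^2)$. In what follows we divide the failure probability among the subproblems, which changes only logarithmic factors.

**Part (a).** Take $H=n^{1/13}$. Perform Step 1 and the per-group products directly, at cost $\tilde O(mnh^2)=\tilde O(mn^{15/13})$.

Coppersmith [5] shows that $\mathrm{MM}(x,y,x)\le x^2\operatorname{polylog}x$ for $y\le x^{0.17}$. This applies because $h^2\le(n/g)^{1/6}$. The total cost is therefore $\tilde O(mn^2/\bar g^2)$, which is $\tilde O(ma^4n^{2-2\zeta/13})$ by (3).

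Apply this bound to each of the $O(n)$ tiles of size $\lceil\sqrt n\rceil$. The total time is $\tilde O(ma^4n^{2-\zeta/13})$. Since $\bar g\ge1$, one tile takes $\tilde O(mn)$ time, and hence at most that much memory.

**Part (b).** Fix a large integer $K$ and a number $\omega'>\omega$. Put $\theta_l=\theta^{K^l}$ for $l=0,1,2,3$. We construct an algorithm for $\mathrm{Search}(\theta_l,\theta_3)$ with cost $T_l(n)$, by downward induction on $l$. For $l=3$, evaluate all pairs.

For $l<3$, use Section 3.1 with thresholds $(\theta_l,\theta_{l+1})$ and $H=n^{1/3}$. Step 1 has $\tilde O(n^{2/3})$ sampled candidates. We perform it by $\tilde O(n^{1/3})$ calls to $\mathrm{Search}(\theta_{l+1},\theta_3)$, each of size $\lceil n^{2/3}\rceil$. Every query with an acceptable partner in the sample then receives a candidate, which is all that Lemma 1 requires of Step 1. Every returned pair has absolute inner product at least $\theta_3$.

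Since $\theta_l\le1/2$, we have $\zeta\ge(K-1)/(K+1)$. Also $a\le\theta^{-K^3}$. By (3),
$$n/\bar g=O(\Xi n^{2/3}),\qquad \Xi=800ba^2n^{2/(3K)}.$$
Cut the matrices into square blocks. The last term of (4) is then $O(\Xi^2n^{2\omega'/3})$, and the third is $O(\Xi n^{(2+\omega')/3})$. The first two terms, and the case $g=0$, cost $O(m\Xi^2n^{4/3})$. As $\omega'\ge2$, a suitable choice of $K$ and $\omega'$ gives
$$T_l(n)\le\tilde O\big(m\theta^{-4K^3}n^{2\omega/3+\varepsilon}\big)+\tilde O(n^{1/3})\,T_{l+1}(\lceil n^{2/3}\rceil).$$
Levels 1 and 2 cost no more than the bound for level 0, because its exponent exceeds one. Level 3 costs $\tilde O(mn^{1+8/27})$ in total, and $1+8/27<4/3\le2\omega/3$. Take $C(\varepsilon)=4K^3$. ∎

### B Proof of Theorem 1

The argument follows the pattern of forward-backward analyses [23, 10], with approximate selection as in weak greedy algorithms [9].

**Lemma 2.** *Let $t\in(0,1]$, let $s\geq1$ be an integer, and suppose $m\ge2\cdot10^4s\Lambda/t^2$. With probability at least $1-\delta/4$,*
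$$(1-t/21)\Sigma^*_{UU}\preceq S_{UU}\preceq(1+t/21)\Sigma^*_{UU}\quad\text{for all }|U|\le s .$$

*Proof.* Consider an $m\times|U|$ standard Gaussian matrix divided by $\sqrt m$. Its singular values lie within $\sqrt{|U|/m}+x$ of one, except with probability $2e^{-mx^2/2}$ [6]. With $x=t/100$ they lie within $t/50$ of one, so their squares lie within $t/21$ of one. A union bound over the at most $p^s$ sets of size $\min(s,p)$ gives failure probability at most $2p^se^{-s\Lambda}\le\delta/4$. ∎

**Preliminary bounds.** The algorithm is scale invariant, so assume $\Sigma^*_{jj}=1$ for all $j$. Then $W^*_{jj}\ge1$.

For $U=N_i\cup\{i\}$, the matrix $K=(\Sigma^*_{UU})^{-1}$ agrees with $W^*$ in row $i$ and satisfies $K\preceq\rho I$. Hence $W^*_{ii}\le\rho$, and
$$|N_i|\kappa^2W^*_{ii}\le(K^2)_{ii}\le\rho W^*_{ii}.$$
So $d\le\rho/\kappa^2$. With $\lambda=8\Lambda/m$, the hypothesis on $m$ now gives
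$$m\ge2\cdot10^4s\Lambda,\qquad\epsilon_f=250\rho\lambda\le\frac{\kappa^2}{100\alpha\rho^2}.\tag{5}$$
Lemma 2 with $t=1$, together with RE, gives
$$S_{UU}\succeq(1.1\rho)^{-1}\operatorname{diag}(S_{UU})\quad\text{for all }|U|\le s.\tag{6}$$

Fix a node $i$ and drop its index. Put $\sigma^2=1/W^*_{ii}$ and $\beta_j=-W^*_{ij}/W^*_{ii}$. Then $x_i=\sum_{j\in N}\beta_jx_j+\xi$, where $\xi\sim N(0,\sigma^2I/m)$ is independent of the other variables. Let $\hat\beta$ be the least squares coefficients on $N$.

A $\chi^2$ variable with at most $f\geq1$ degrees of freedom exceeds $2f+3x$ with probability at most $e^{-x}$ [8]. So it exceeds $8f\Lambda$ with probability at most $e^{-2f\Lambda}$. Condition on the variables other than $i$, and take union bounds over $i$, over the sets $A\setminus N$, and over $j$. We obtain, for all nodes,
$$\|(P_{A\cup N}-P_N)\xi\|^2\le\lambda\sigma^2|A\setminus N|\quad\text{for all }A\not\ni i,\tag{7}$$
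$$(\hat\beta_j-\beta_j)^2\le\lambda\sigma^2(S_{NN}^{-1})_{jj}\quad\text{for all }j\in N.\tag{8}$$
The failure probability is at most $p\sum_{f\ge1}(pe^{-2\Lambda})^f+p^2e^{-2\Lambda}\le\delta/4$.

Each round of search uses fresh randomness and has failure probability at most $\delta/(2m^2)$. With probability at least $1-\delta$, the events above hold and the first $m^2$ rounds of search succeed. We work on this event.

Lemma 2 gives $Q(N)\in[\frac{20}{21}\sigma^2,\frac{22}{21}\sigma^2]$. By (7),
$$Q(A)\ge Q(A\cup N)\ge Q(N)-\lambda\sigma^2|A|\quad\text{for every }A\not\ni i.\tag{9}$$
In particular, $Q(A)\ge0.95\sigma^2$ when $|A|\le s$.

For $j\in N$ we have $\beta_j^2\ge\kappa^2\sigma^2W^*_{jj}$ and $(S_{NN}^{-1})_{jj}\le1.05W^*_{jj}$. So (5) and (8) give $|\hat\beta_j|\ge|\beta_j|/2$, and therefore
$$S_{jj}\hat\beta_j^2\ge\kappa^2\sigma^2/5.\tag{10}$$

Call $A$ *$\tau$-stable* if $\gamma_j^2S_{jj}>\tau$ for all $j\in A$, and $\langle r,u_j\rangle^2<2\alpha\tau$ for all $j\ne i$. A *stage* is a maximal sequence of rounds in which the node keeps the same $\tau$. Each stage ends at a $\tau$-stable set.

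**Lemma 3.** *Let $A$ be $\tau$-stable, with $|A\cup N|\le s$ and $\tau\ge110\rho\lambda\sigma^2$. Put $\ell=|N\setminus A|$ and $f=|A\setminus N|$. Then*
$$Q(A)-Q(N)\le2.2\,\alpha\rho\ell\tau,\qquad0.95f\tau+\ell\kappa^2\sigma^2/5\le3.025\,\alpha\rho^2\ell\tau .$$
*In particular, $f\le3.2\,\alpha\rho^2\ell$.*

*Proof.* Let $U=A\cup N$, and let $z_j=\langle r,x_j\rangle$ for $j\in U$. The vector $z$ vanishes on $A$. By (6),
$$G:=Q(A)-Q(U)=z^TS_{UU}^{-1}z\le1.1\rho\sum_{j\in N\setminus A}\langle r,u_j\rangle^2\le2.2\,\alpha\rho\ell\tau .$$
Since $Q(U)\le Q(N)$, the first claim follows.

Let $D=\|P_Ax_i-P_Nx_i\|^2$. The triangle inequality through $P_Ux_i$, together with (7), gives
$$D\le\big(\sqrt G+\sqrt{\lambda\sigma^2f}\big)^2\le\tfrac54G+5\lambda\sigma^2f .$$
Extend $\gamma$ and $\hat\beta$ by zeros to $U$. By (6), stability and (10),
$$1.1\rho D\ge\sum_{j\in U}S_{jj}(\gamma_j-\hat\beta_j)^2\ge f\tau+\ell\kappa^2\sigma^2/5 .$$
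Combine the three displays, and use $5.5\rho\lambda\sigma^2\le\tau/20$. ∎

**The active sets stay small.** We show by induction that every stage begins with
$$\tau\ge110\rho\lambda\sigma^2,\qquad\Phi(A)-Q(N)\le7.6\,\alpha\rho^2d\,\tau .\tag{11}$$
In the first stage $\Phi(\emptyset)=\tau=Q(\emptyset)\ge0.95\sigma^2$, so (11) follows from (5).

Suppose (11) holds at the start of a stage. By Section 2.2 it holds throughout the stage. By (9),
$$\Phi(A)-Q(N)\ge(\tau-\lambda\sigma^2)|A|\ge\tfrac{109}{110}\tau|A|.$$
Hence $|A|\le8\alpha\rho^2d$ and $|A\cup N|\le s$ throughout. Each addition lowers $\Phi$ by at least $\tau/2$, so the stage has at most $2s+1$ rounds. Moreover,
$$Q(A)\le Q(N)+s\tau\le\frac{1.05\,\tau}{110\lambda}+s\tau\le\frac{m\tau}\Lambda ,$$
so the rescaled queries of Section 2.1 have norm at most one.

Let $A$ be the set at the end of the stage. If another stage follows, its threshold is $\tau'=\tau/2>\epsilon_fQ(A)/2\ge110\rho\lambda\sigma^2$. By Lemma 3 and $\ell\le|N|\le d$,
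$$Q(A)+\tau'|A|-Q(N)\le\tau'\big(4.4\alpha\rho\ell+|N|-\ell+3.2\alpha\rho^2\ell\big)\le7.6\,\alpha\rho^2d\,\tau'.$$
This proves (11).

The initial threshold is $S_{ii}\le1.05\rho\sigma^2$. By the first part of (11), there are at most $1+\log_2m$ stages. So there are at most $(2s+1)(1+\log_2m)\le m^2$ rounds.

**Exact recovery.** At termination $\tau\le\epsilon_fQ(A)$. By Lemma 3, (5) and $d\le\rho/\kappa^2$,
$$Q(A)\le Q(N)+2.2\,\alpha\rho d\,\epsilon_fQ(A)\le\tfrac{22}{21}\sigma^2+0.022\,Q(A).$$
So $Q(A)\le1.1\sigma^2$, and $3.025\,\alpha\rho^2\tau\le0.04\,\kappa^2\sigma^2$. The second inequality of Lemma 3 now forces $\ell=f=0$. That is, $A=N$.

**Cost.** With the thresholds (1), we have $a^2=4\alpha/3$ and $\zeta/13\ge c_*$. By Proposition 1(a), the searches cost $\tilde O(sm\alpha^2p^{2-c_*})$ in total, and $\alpha\le s$. Each node makes $O(s\log m)$ refits, each of cost $O(ms^2)$. Between rounds we store only the data, the active sets, the thresholds and the residuals. This gives the stated time and memory. ∎

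### C Proof of Theorem 2

Apply Lemma 2 with $t=\kappa^2$ and $s=k+d+2$. Its hypothesis holds if $C_\varepsilon$ is large enough. We work on the resulting event, and write $\sigma_j^2=1/W^*_{jj}$.

For $|A|<s$, the loss $Q_i(A)$ is within a factor $1\pm\kappa^2/20$ of $\operatorname{Var}(X_i\mid X_A)$. This variance equals $\sigma_i^2$ if $N_i\subseteq A$. If $A$ misses a neighbor $j$, it is at least the variance of $X_i$ given all variables other than $i$ and $j$, which is at least $(1+\kappa^2)\sigma_i^2$. Therefore, for $|A|<s$,
$$\Big|\frac{Q_i(A)}{\sigma_i^2}-1\Big|\le0.05\kappa^2\ \text{ if }N_i\subseteq A,\qquad\frac{Q_i(A)}{\sigma_i^2}\ge1+0.9\kappa^2\ \text{ otherwise.}\tag{12}$$

Suppose one of the sets considered in step 4 contains $N_i$. By (12), the minimizer also contains $N_i$, and the final test keeps exactly $N_i$. The empty set takes care of isolated nodes. It remains to produce such a set for each non-isolated node $i$.

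**A common scale.** Put $\vartheta_j^2=\sigma_j^2/S_{jj}$. For all $l\ne j$,
$$1-\langle u_j,u_l\rangle^2=Q_j(\{l\})/S_{jj}\ge\vartheta_j^2/2 .$$
If $(j,l)$ is an edge, LV shows that the same quantity is at most $2\nu\vartheta_j^2$. Three facts follow.

- Every other one of the $2p$ signed points is at distance at least $\vartheta_j/\sqrt2$ from $u_j$.
- For $j\in N_i$, we have $\vartheta_i\le2\sqrt\nu\,\vartheta_j$.
- For $j\in N_i$, one of $\pm u_j$, which we call $\tilde u_j$, is within $2\sqrt\nu\,\vartheta_i$ of $u_i$.

Let $R$ be the power of two in $[2\sqrt\nu\vartheta_i,4\sqrt\nu\vartheta_i)$. For $j\in N_i\cup\{i\}$, let $\Delta_j$ be the distance from $u_j$ to the nearest other signed point. Then
$$\Delta_j\le R\le8\nu\vartheta_j\le12\nu\Delta_j.\tag{13}$$

The absolute value of a standard Gaussian lies outside $[1/\Gamma,\Gamma]$ with probability at most $2/\Gamma$. Take a union bound over the at most $2p^2$ pairs of signed points. With probability at least $1-\delta/4$, every $t_j$ lies in $[\Delta_j/\Gamma,\Gamma\Delta_j]$. By (13), all of $N_i\cup\{i\}$ then takes part at scale $R$.

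**A good bucket.** At scale $R$, one hash separates $u_i$ from some $\tilde u_j$, $j\in N_i$, with probability at most $dR/L=\varepsilon/30$. It gives the same value to $u_i$ and to a given point farther than $2L$ from $u_i$ with probability at most $1/2$.

Call the bucket of $u_i$ *good* if it contains all the $\tilde u_j$ and no point farther than $2L$ from $u_i$. With $T=\lceil4\log_2(2p)\rceil\le7.3\log(2p)$ hashes, the bucket is good with probability at least
$$(1-\varepsilon/30)^T-2p\,2^{-T}\ge(2p)^{-\varepsilon/2}-(2p)^{-3}\ge\tfrac12(2p)^{-\varepsilon/2}.$$
After the repetitions, every non-isolated node has a good bucket, except with probability $pe^{-\Lambda}=\delta/8$.

Take a good bucket for $i$, and one of its two anchors $c\ne i$. For $j\in N_i\cup\{i\}$, the vector $u_j$ is within $3L$ of the line spanned by $u_c$. By (13),
$$\|x_j-P_{\{c\}}x_j\|^2\le9L^2S_{jj}\le V\sigma_j^2.\tag{14}$$

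**The forward phase finds all neighbors.** Give the searches total failure probability $\delta/4$, and assume they all succeed. Consider the run of node $i$ with this bucket and anchor.

By (14), the loss starts at no more than $V\sigma_i^2$. Each addition multiplies it by at most $1-\theta'^2$. By (12), it stays above $\sigma_i^2/2$. So fewer than $k$ additions occur, and the run stops because no candidate was returned.

Let $A$ be the final set and $r$ its residual. Then $|\langle r,v_j\rangle|<\theta\|r\|$ for every $j\in N_i\setminus A$. Since $r\perp x_c$, (14) gives
$$z_j^2:=\langle r,x_j\rangle^2\le\theta^2V^2\sigma_i^2\sigma_j^2\qquad(j\in N_i\setminus A).$$
Put $U=A\cup N_i$, so that $|U|<s$, and set $z_j=0$ for $j\in A$. Lemma 2 gives $(S_{UU}^{-1})_{jj}\le2/\sigma_j^2$. Hence
$$Q_i(A)-Q_i(U)=z^TS_{UU}^{-1}z\le\Big(\sum_{j\in N_i\setminus A}|z_j|\sqrt{(S_{UU}^{-1})_{jj}}\Big)^2\le2d^2\theta^2V^2\sigma_i^2=\frac{\kappa^2\sigma_i^2}8 .$$
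If $A$ missed a neighbor, (12) would make this difference at least $0.85\kappa^2\sigma_i^2$. So $N_i\subseteq A$. The four failure probabilities sum to less than $\delta$.

**Cost.** Each variable takes part at $O(\log(\nu p/\delta))$ scales. The bucket sizes therefore sum to $\tilde O(p^{1+\varepsilon/2})$, and the buckets are found in time $\tilde O(mp^{1+\varepsilon/2})$ by sorting hash values.

We have $1/\theta'\le k\le m$. By Proposition 1(b), a bucket with $n\le p$ variables costs $\tilde O(m^4n^{2\omega/3+\varepsilon/2})$, refitting included. Summing over the buckets gives
$$\tilde O\big(m^4\,p^{2\omega/3+\varepsilon/2-1}\,p^{1+\varepsilon/2}\big)=\tilde O\big(m^4p^{2\omega/3+\varepsilon}\big).$$
The final tests cost $O(m^4p)$. ∎
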